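\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The dimension-free sample complexity of stationarity\\ for plug-and-play least squares is $\Theta(\epsilon^{-3/2})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many i.i.d.\ samples are needed to bring the expected squared gradient of a plug-and-play (PnP) objective $F+\rho\phi$ below $\epsilon$. The losses are nonnegative and $L$-smooth, $\phi$ is the prior of a known gradient step denoiser with a $\frac12$-Lipschitz residual, the weight $\rho\ge L$ is fixed, and the initial value is at most $\Delta$. When the dimension is unrestricted and $\epsilon$ is small, the answer is $\Theta((L\Delta/\epsilon)^{3/2})$, with no logarithmic gap. The lower bound holds for linear least-squares losses and for every estimator, including those that store all measurement matrices and have unlimited computing power. The upper bound is attained by stochastic momentum ADMM with a fixed denoiser, a fixed penalty and one sample in every iteration, without bounded gradients or bounded variance. Our hard instances have dimension exponential in a power of the sample size $n$, and we prove that this is necessary. For least squares in dimension $d$, an estimator based on global minimization reaches squared gradient $O(L\Delta\log^3 n\log(dn)/n)$ with probability $9/10$ once $n\gtrsim\log n\log(dn)$.
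\end{abstract}

\section{Introduction}
We consider the online plug-and-play problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ \Psi(x):=F(x)+\rho\,\phi(x),\qquad F(x):=\E_{\xi\sim\mathcal D}[f(x,\xi)].
\end{equation}
The distribution $\mathcal D$ is unknown and is observed through i.i.d.\ samples. The prior $\phi$ may be nonconvex, and its proximal map is a given denoiser. The basic example is a linear inverse problem with randomly drawn views, such as computed tomography:
\begin{equation}\label{ls}
f(x,\xi)=\tfrac12\|A_\xi x-b_\xi\|^2 .
\end{equation}
We ask for the number of samples needed to find $\hat x$ with $\E\|\nabla\Psi(\hat x)\|^2\le\epsilon$.

Deng et al.\ \cite{deng} proposed a single-loop stochastic momentum ADMM (SMADMM) and its PnP version. They give the complexity $O(\epsilon^{-3/2})$ and describe it as optimal. The exponent agrees with the oracle lower bound of \cite{arjevani}, but for \eqref{prob} this agreement leaves both directions unsettled.

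Oracle lower bounds hide a nonconvex landscape from an algorithm that sees each loss only near its query points. In \eqref{ls} nothing can be hidden in that way. A sample $(A_\xi,b_\xi)$ reveals its entire loss, this loss is a convex quadratic, and all the nonconvexity lies in a known prior. If only $b_\xi$ is random, the error of the empirical gradient does not depend on $x$, and $O(\epsilon^{-1})$ samples suffice. For convex problems the answer is also $\epsilon^{-1}$ up to logarithms \cite{foster19}. It is therefore natural to expect that storing the measurements beats every streaming method on \eqref{ls}.

On the algorithmic side, the PnP guarantee in \cite[Section 5]{deng} uses a penalty of order $K^{1/3}$ for a run of $K$ iterations. With a fixed denoiser, the weight of the prior is at least the penalty, so the objective changes with the target accuracy. That guarantee also assumes bounded gradients, which excludes \eqref{ls}.

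\begin{table}[h]
\centering\small
\caption{Samples needed for squared gradient at most $\epsilon$. The last row holds with probability $9/10$.}
\begin{tabular}{|l|l|l|c|}\hline
Result & Problem & Methods & Bound\\\hline
\cite{deng} & bounded gradients & SMADMM, penalty grows with $1/\epsilon$ & $O(\epsilon^{-3/2})$\\\hline
\cite{arjevani} & general nonconvex losses & local gradient queries & $\Omega(\epsilon^{-3/2})$\\\hline
\cite{foster19} & convex losses & all estimators & $\tilde\Theta(\epsilon^{-1})$\\\hline
Theorem \ref{thm:upper} & PnP, nonnegative losses & SMADMM, fixed penalty & $O(\epsilon^{-3/2})$\\\hline
Theorem \ref{thm:lower} & PnP least squares, $d$ unrestricted & all estimators & $\Omega(\epsilon^{-3/2})$\\\hline
Theorem \ref{thm:dim} & PnP least squares in $\R^d$ & global minimization & $\tilde O(\epsilon^{-1}\log d)$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
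\begin{itemize}
\item \textbf{An exact lower bound for least squares.} Our main result is that, in sufficiently high dimension, no estimator achieves squared gradient $o(L\Delta n^{-2/3})$ from $n$ samples. It holds for the losses \eqref{ls}, a known gradient step denoiser and any $\rho\ge L$, and it loses no logarithm. A random linear operator combined with a known nonconvex prior is thus as hard as the whole class of nonnegative smooth losses. The construction gives the same bound for smooth Lipschitz losses with no prior, which is the setting of the main theorems of \cite{deng}.

\item \textbf{A matching bound for PnP-SMADMM with a fixed denoiser.} For nonnegative smooth losses, a gradient step denoiser and any fixed $\rho>0$, the iteration of \cite{deng} attains the rate $n^{-2/3}$. Our parameters use the horizon $n$, and require no initial batch and no variance bound.

\item \textbf{The role of the dimension.} For least squares with any known nonnegative $C^1$ prior, stored measurements give the rate $1/n$ up to logarithms in $n$ and $d$, if computation is free. So the rate $n^{-2/3}$ can be beaten when $\log d\ll n^{1/3}/\log^3n$, and it cannot be beaten once $\log d$ reaches a constant multiple of $n^{8}$.
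\end{itemize}

\subsection{Related works}
\textbf{Stochastic ADMM and PnP.} The rate $\epsilon^{-3/2}$ was obtained by SPIDER \cite{spider}, and in single-loop form, up to logarithms, by STORM \cite{storm}. ADMM versions appear in \cite{huang,deng}. Stochastic PnP-ADMM with convex data terms is studied in \cite{sun,tang}. Gradient step denoisers and their proximal interpretation come from \cite{cohen,hurault}. Our upper bound adapts the STORM analysis, with a standard tracking estimate for the multiplier.

\textbf{Oracle and sample complexity.} The lower bounds of \cite{carmon,arjevani} count local queries. Recent bounds for individually smooth finite sums \cite{peng} and for reusable samples \cite{chen} also count evaluations. The model in which a sample reveals its whole loss is the global oracle of \cite{foster19}, where the convex case is settled up to logarithms. Arora et al.\ \cite{arora} point out the lack of nonconvex sample lower bounds beyond the convex ones. Dimension-free upper bounds for generalized linear losses are studied in \cite{foster18,arora}.

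\textbf{Borrowed techniques.} The principle that an accurate estimate of a high-dimensional mean exposes the samples it used comes from fingerprinting \cite{dwork}. It has been applied to adaptive data analysis \cite{hardt,steinke} and to convex learning \cite{attias}. Lemma \ref{lem:trace} is a version of it without cryptography, in which the estimator sees its samples at all nodes of a tree in advance. Encoding a computation in an energy with a clock is reminiscent of \cite{kitaev}. The estimator of Theorem \ref{thm:dim} combines Ekeland's penalty \cite{ekeland} with recursive regularization \cite{allenzhu,foster19}.

\section{Preliminary}
Norms are Euclidean or operator norms. A function is $K$-smooth if its gradient is $K$-Lipschitz. The letter $C$ denotes absolute constants that may change from line to line.

\begin{assumption}\label{as:loss}
Each loss $f(\cdot,\xi)$ is nonnegative and $L$-smooth. For \eqref{ls} this means $\|A_\xi\|^2\le L$.
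\end{assumption}

\begin{assumption}\label{as:den}
The denoiser is $D=I-\nabla g$, where $g$ is nonnegative and $L_g$-smooth with $L_g<1$.
\end{assumption}

By the contraction principle, $D$ is a bijection and $D^{-1}$ is $(1-L_g)^{-1}$-Lipschitz. As in \cite[Proposition 3.1]{hurault}, $D=\operatorname{prox}_\phi$ for the prior
\begin{equation}\label{eq:phi}
\phi(x)=\max_u\Big\{g(u)-\tfrac12\|u-x\|^2\Big\}\ge0,\qquad \nabla\phi(x)=\nabla g(D^{-1}x).
\end{equation}
The maximum is attained at $u=D^{-1}x$, and $\phi$ is $L_g/(1-L_g)$-smooth.

Conversely, \emph{every nonnegative $\frac13$-smooth $\phi$ arises in this way with $L_g\le\frac12$}. Indeed, $\operatorname{prox}_\phi=(I+\nabla\phi)^{-1}$ is $\frac32$-Lipschitz. The Moreau envelope $g$ of $\phi$ is nonnegative and has gradient $I-\operatorname{prox}_\phi=\nabla\phi\circ\operatorname{prox}_\phi$. The identity $g(u)=\phi(Du)+\frac12\|u-Du\|^2$ shows that \eqref{eq:phi} returns $\phi$.

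\begin{assumption}\label{as:init}
An initial point $x_0=D(u_0)$ with $\Psi(x_0)\le\Delta$ is given, together with $u_0$.
\end{assumption}

\begin{definition}
A random point $\hat x$ is $\epsilon$-stationary if $\E\|\nabla\Psi(\hat x)\|^2\le\epsilon$.
\end{definition}

This agrees with the KKT criterion of \cite{deng} for the splitting $x=y$. Let $h=\rho\phi$ be $L_h$-smooth. The squared KKT residual
\[
\|\nabla F(x)-\lambda\|^2+\|\nabla h(y)+\lambda\|^2+\|x-y\|^2
\]
is at least $\|\nabla\Psi(x)\|^2/(2+L_h^2)$, and it equals $\|\nabla\Psi(x)\|^2$ at $(x,x,-\nabla h(x))$.

\begin{definition}
An estimator is a measurable, possibly randomized map from $n$ complete loss functions $f(\cdot,\xi_1),\dots,f(\cdot,\xi_n)$ to a point of $\R^d$. It may depend arbitrarily on $d,n,L,\Delta,\rho$, the denoiser and $u_0$.
\end{definition}

\section{Main results}
\subsection{The convergence result with a fixed penalty}\label{sec:upper}
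Algorithm \ref{alg} is the PnP-SMADMM iteration of \cite{deng} with a new initialization and new parameters. Its penalty is the weight $\rho$ in \eqref{prob}.

\begin{algorithm}[h]
\caption{PnP-SMADMM with a fixed penalty}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\lambda_0=\rho(x_0-u_0)$, \ $\eta=32Ln^{1/3}+4\rho/(1-L_g)^2$, \ $a_k=\max\{1/(k+1),\,n^{-2/3}\}$.
\FOR{$k=0,\dots,n-1$}
\STATE Draw $\xi_k$ and set $v_k=\nabla f(x_k,\xi_k)+(1-a_k)(v_{k-1}-\nabla f(x_{k-1},\xi_k))$. (Note that $a_0=1$.)
\STATE $y_{k+1}=D(x_k-\lambda_k/\rho)$.
\STATE $x_{k+1}=x_k-\eta^{-1}\big(v_k-\lambda_k+\rho(x_k-y_{k+1})\big)$.
\STATE $\lambda_{k+1}=\lambda_k-\rho(x_{k+1}-y_{k+1})$.
\ENDFOR
\STATE Return $\hat x$ drawn uniformly from $x_0,\dots,x_{n-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:loss}--\ref{as:init}, for every $\rho>0$ and $n\ge1$, Algorithm \ref{alg} satisfies
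\[
\E\|\nabla\Psi(\hat x)\|^2\le\frac{128L\Delta}{n^{2/3}}+\frac{16\rho\Delta}{(1-L_g)^2\,n}.
\]
\end{theorem}

\subsection{The lower bound for all estimators}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $L,\Delta>0$.
\begin{enumerate}
\item[(a)] Let $\rho\ge L$. There are a dimension $d\le\exp(Cn^8)$ and a denoiser satisfying Assumption \ref{as:den} with $L_g\le\frac12$ that have the following property. For every estimator there is a finitely supported distribution of least-squares losses \eqref{ls}, with $\|A_\xi\|^2\le L$, $b_\xi=0$ and $\Psi(0)\le\Delta$, such that
\begin{equation}\label{eq:lower}
\Pr\big(\|\nabla\Psi(\hat x)\|^2\ge cL\Delta\,n^{-2/3}\big)\ge\tfrac13 .
\end{equation}
\item[(b)] Let $\phi=0$. In some dimension $d\le\exp(Cn^8)$, for every estimator there is a finitely supported distribution of nonnegative, $L$-smooth and $\sqrt{L\Delta}$-Lipschitz losses with $F(0)\le\Delta$ for which \eqref{eq:lower} holds.
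\end{enumerate}
\end{theorem}

In part (a) the denoiser is chosen before the estimator. Padding with unused coordinates extends both parts to all larger dimensions. Combining the two theorems gives the minimax rate.

\begin{corollary}
Consider all instances, in all dimensions, that satisfy Assumptions \ref{as:loss}--\ref{as:init} with $L_g\le\frac12$. If $L\le\rho\le Ln^{1/3}$, then
\[
\tfrac c3\,L\Delta\,n^{-2/3}\le\inf_{\rm estimators}\ \sup_{\rm instances}\E\|\nabla\Psi(\hat x)\|^2\le192\,L\Delta\,n^{-2/3}.
\]
The same bounds hold for the subclass of least-squares losses. For fixed $\rho\ge L$ and sufficiently small $\epsilon$, both classes have sample complexity $\Theta((L\Delta/\epsilon)^{3/2})$.
\end{corollary}

\subsection{A faster rate in subexponential dimension}\label{sec:dim}
\begin{theorem}\label{thm:dim}
Let the losses be \eqref{ls} on $\R^d$ with $\|A_\xi\|^2\le L$. Let $h\ge0$ be any known $C^1$ function, and let $\Psi=F+h$ satisfy $\Psi(x_0)\le\Delta$. If $n\ge2$ and $n\ge C\log n\log(dn)$, there is an estimator such that, with probability at least $9/10$,
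\[
\|\nabla\Psi(\hat x)\|^2\le CL\Delta\,\frac{\log^3n\,\log(dn)}{n}.
\]
\end{theorem}

The estimator solves $O(\log n)$ nonconvex problems globally, so this is a statistical statement only. It shows that, for large $n$, Theorem \ref{thm:lower}(a) can hold only if $\log d\gtrsim n^{1/3}/\log^3n$.

\section{The proof of main results}
\subsection{Common lemmas}
A nonnegative $K$-smooth function $P$ on a Euclidean space satisfies
\begin{equation}\label{eq:self}
\|\nabla P\|^2\le2KP,
\end{equation}
as one sees by taking a gradient step of length $1/K$.

We use two radial maps, whose profiles do not depend on the dimension. The \emph{cutoff} $\chi$ is smooth with values in $[0,1]$. It equals $1$ on the unit ball, vanishes outside the ball of radius $10$, and has $\|\nabla\chi\|\le\frac14$. For $R\ge1$, the \emph{saturation} is $\sigma_R(y)=s_R(\|y\|)y/\|y\|$, where $s_R$ is smooth, $s_R(r)=r$ for $r\le R$, $s_R\le R+1$, $0\le s_R'\le1$ and $|s_R''|\le C$. It is $1$-Lipschitz, and its second derivative is bounded by $C$.

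The first lemma gives a smooth penalty for a nonsmooth homogeneous relation.

\begin{lemma}\label{lem:persp}
Let $\Phi$ be a $C^2$ map between Euclidean spaces that is constant outside the ball of radius $3$. Suppose $\|\Phi\|\le1$, $\|\Phi'\|^2\le K$ and $\|\Phi''\|\le K$, where $K\ge1$. For real $a\ne0$ put
\[
p(a,y,y')=\|y'-\chi(y'/a)\,a\,\Phi(y/a)\|^2,\qquad\delta=y'-a\,\Phi(y/a).
\]
For $a=0$ put $p=\|y'\|^2$ and $\delta=y'$. Then $p$ is $CK$-smooth in $(a,y,y')$, and
\[
\tfrac12\|\delta\|^2\le p\le2\|\delta\|^2,\qquad\ip{\nabla_{y'}p}{\delta}\ge\tfrac12p .
\]
\end{lemma}

\begin{proof}
Write $p=\|y'\|^2+a^2q(z)$ with $z=(y,y')/a$ and
\[
q(z_1,z_2)=-2\chi(z_2)\ip{z_2}{\Phi(z_1)}+\chi(z_2)^2\|\Phi(z_1)\|^2 .
\]
The function $q$ and its first two derivatives are bounded by $CK$. They vanish when $\|z_2\|>10$, and derivatives involving $z_1$ vanish when $\|z_1\|>3$. Hence $\ip{z}{\nabla q}$, $\nabla^2q\,z$ and $\ip z{\nabla^2q\,z}$ are also bounded by $CK$. For $a\neq0$, the gradient of $a^2q(z)$ is $a(2q-\ip z{\nabla q},\nabla q)$, and its Hessian has the blocks
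\[
2q-2\ip z{\nabla q}+\ip z{\nabla^2q\,z},\qquad\nabla q-\nabla^2q\,z,\qquad\nabla^2q .
\]
The gradient is therefore $CK$-Lipschitz on each half-space $\pm a>0$. It tends to zero as $a\to0$, and $|a^2q|\le Ca^2$. This proves smoothness.

The inequalities are clear for $a=0$, and otherwise we may take $a=1$ by homogeneity. Since $\chi(\Phi(y))=1$, we have $|1-\chi(y')|\le\|\delta\|/4$. So $r=y'-\chi(y')\Phi(y)$ satisfies $\|r-\delta\|\le\|\delta\|/4$, and $\frac9{16}\|\delta\|^2\le p\le\frac{25}{16}\|\delta\|^2$. Finally,
\[
\ip{\nabla_{y'}p}\delta=2\big\langle r,\ \delta-\ip{\nabla\chi}\delta\Phi\big\rangle\ge2\big(1-\tfrac14-\tfrac14-\tfrac1{16}\big)\|\delta\|^2\ge\tfrac12p.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dead}
If $P\ge0$ is $C$-smooth, then $(y,r)\mapsto(\sqrt{P(y)}-r)_+^2$ is $C$-smooth on $\{r\ge0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:self}, $q=\sqrt P$ is $C$-Lipschitz and $\|\nabla P\|\le Cq$. Put $\mu=(1-r/q)_+\in[0,1]$, with $\mu=0$ if $q=0$. The gradient is $(\mu\nabla P,-2(q-r)_+)$, and its second component is Lipschitz. Since $q\mu=(q-r)_+$, at any two points we have $q|\mu-\mu'|\le2|q-q'|+|r-r'|$. The claim follows from
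\[
\|\mu\nabla P(y)-\mu'\nabla P(y')\|\le\|\nabla P(y)-\nabla P(y')\|+Cq|\mu-\mu'|.\qedhere
\]
\end{proof}

\subsection{Proof of Section \ref{sec:upper}}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\gamma=1/\eta$, $\ell=1-L_g$, $u_k=x_k-\lambda_k/\rho$ and $p_k=v_k+\rho\nabla g(u_k)$. The iteration becomes
\[
x_{k+1}=x_k-\gamma p_k,\qquad u_{k+1}=2x_{k+1}-x_k+\nabla g(u_k).
\]
Let $u_k^*=D^{-1}x_k=x_k+\nabla g(u_k^*)$ and $\delta_k=\|u_k-u_k^*\|$. Then $\delta_0=0$ and
\[
\delta_{k+1}\le\|x_{k+1}-x_k\|+L_g\big(\delta_k+\|u_{k+1}^*-u_k^*\|\big)\le L_g\delta_k+\gamma\|p_k\|/\ell .
\]
Young's convolution inequality gives
\begin{equation}\label{eq:track}
\sum_{j\le k}\delta_j^2\le\gamma^2\ell^{-4}\sum_{j<k}\|p_j\|^2 .
\end{equation}

We show by induction that $\E\Psi(x_j)\le2\Delta$. Suppose that this holds for $j\le k$, where $k<n$. By \eqref{eq:self} and $\phi\ge0$, we have $\E\|\nabla f(x_j,\xi_j)\|^2\le4L\Delta$ for these $j$. Let $e_j=v_j-\nabla F(x_j)$. The vector $e_j-(1-a_j)e_{j-1}$ is obtained by conditionally centering
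\[
a_j\nabla f(x_j,\xi_j)+(1-a_j)\big(\nabla f(x_j,\xi_j)-\nabla f(x_{j-1},\xi_j)\big).
\]
Hence, with $p_{-1}=0$,
\[
\E\|e_j\|^2\le(1-a_j)^2\E\|e_{j-1}\|^2+8L\Delta a_j^2+2L^2\gamma^2\E\|p_{j-1}\|^2 .
\]
Since $1/a_j-1/a_{j-1}\le1$, we have $(1-a_j)^2a_{j-1}+a_j^2\le a_j$. So when the recursion is unrolled, the middle terms contribute at most $8L\Delta a_j$ to $\E\|e_j\|^2$. Using $a_j\ge n^{-2/3}$ and $\sum_{j<n}a_j\le n^{1/3}+1+\log n\le4n^{1/3}$, we get
\begin{equation}\label{eq:storm}
\sum_{j\le k}\E\|e_j\|^2\le32L\Delta n^{1/3}+2L^2\gamma^2n^{2/3}\sum_{j<k}\E\|p_j\|^2 .
\end{equation}

By \eqref{eq:phi}, $\|p_j-\nabla\Psi(x_j)\|\le\|e_j\|+\rho\delta_j$, and $\Psi$ is $(L+\rho/\ell)$-smooth. Since $\gamma(L+\rho/\ell)\le\frac14$,
\[
\Psi(x_{j+1})\le\Psi(x_j)-\tfrac\gamma2\|\nabla\Psi(x_j)\|^2-\tfrac{3\gamma}8\|p_j\|^2+\gamma\|e_j\|^2+\gamma\rho^2\delta_j^2 .
\]
Sum over $j\le k$ and insert \eqref{eq:track} and \eqref{eq:storm}. The terms in $\|p_j\|^2$ can be dropped, because $2L^2\gamma^2n^{2/3}+\rho^2\gamma^2\ell^{-4}\le\frac1{512}+\frac1{16}<\frac38$. Thus
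\[
\E\Psi(x_{k+1})+\frac\gamma2\sum_{j\le k}\E\|\nabla\Psi(x_j)\|^2\le\Delta+32\gamma L\Delta n^{1/3}\le2\Delta .
\]
This closes the induction. Taking $k=n-1$ gives $\E\|\nabla\Psi(\hat x)\|^2\le4\Delta\eta/n$.
\end{proof}

\subsection{Proof of Section \ref{sec:lower}}
Let $T$ be an integer larger than a suitable absolute constant $T_0$, and put
\[
\alpha=1/T,\quad N=T^{11},\quad m=\lceil\sqrt T\rceil,\quad J=25,\quad M=m^{J-1}\ge T^{12},\quad\beta=1/2800 .
\]
The construction is based on a tree of depth $T$ with a hidden unit vector at each interior node. Choosing a child aligned with that vector takes about $T^2$ samples, and those samples are useless below that child. A well aligned path therefore costs about $T^3$ samples.

We then build a smooth function whose gradient is at least of order $\alpha$ unless its argument encodes such a path. The main difficulty is to turn a high-dimensional vector into a discrete child with dimension-free smoothness. A penalty of weight $\alpha$ can contain an $m$th tensor power and remain $C$-smooth. A constant number of such powers is enough, which is why no logarithm is lost. We begin with this conversion.

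\subsubsection*{Step 1: from a vector to a discrete label}
Let $\Omega=\{\pm1\}^{N+1}$. Define $\iota:\R^{N+1}\to\R^\Omega$ by $\iota(y)_\omega=(1+\ip y\omega)/\sqrt{2|\Omega|}$. Then $\|\iota(y)\|^2=(1+\|y\|^2)/2$, and $\iota$ is affine and $1$-Lipschitz.

Fix a smooth $\zeta:\R\to[0,\pi/2]$ that equals $\pi/2$ on $[\frac12,\frac32]$ and vanishes outside $[\frac14,2]$. Put
\[
\nu(y)=\sin\zeta(\|y\|)\,\frac y{\|y\|},\qquad\bar\nu(y)=\big(\nu(y),\cos\zeta(\|y\|)\big).
\]
The vector $\bar\nu(y)$ always has norm one. We index its last coordinate by $*$. Let
\begin{gather*}
\mathcal C=(\Omega^M\cup\{*\})\times\{0,\dots,T^2-1\},\\
\mathcal Y_1=\R^{N+1},\qquad\mathcal Y_j=\R^{\Omega^{m^{j-1}}}\ (2\le j\le J),\qquad\mathcal Y_{J+1}=\R^{\mathcal C}.
\end{gather*}
With $\mathbf 1\in\R^{T^2}$ the all-ones vector, define $\Phi_j:\mathcal Y_{j-1}\to\mathcal Y_j$ by
\[
\Phi_2(y)=\nu(\iota(y))^{\otimes m},\qquad\Phi_j(y)=\nu(y)^{\otimes m}\ \ (3\le j\le J),\qquad\Phi_{J+1}(y)=\bar\nu(y)\otimes\mathbf 1/T .
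\]
By the product rule, Lemma \ref{lem:persp} applies with $K=Cm^2\le C/\alpha$ for $j\le J$, and with $K=C$ for $j=J+1$. Moreover, $\|\Phi_{J+1}\|\equiv1$.

\begin{lemma}\label{lem:amp}
There are an absolute constant $B\ge1$ and unit vectors $c(\omega)\in\R^{N+1}$, $\omega\in\Omega^M\cup\{*\}$, such that for every unit vector $u$ and all $y^j\in\mathcal Y_j$,
\[
\sum_\omega\bar\nu(y^J)_\omega^2\,\big(1-\ip{c(\omega)}u\big)\le\frac\beta{32}+\frac B2\sum_{j=1}^J\varrho_j^2,
\]
where $\varrho_1=\|y^1-u\|$ and $\varrho_j=\|y^j-\Phi_j(y^{j-1})\|$ for $j\ge2$.
\end{lemma}

\begin{proof}
Let $\Lambda=128/\beta$, and let $[\cdot]$ denote projection onto $[-\Lambda,\Lambda]$. For $\omega=(\omega_1,\dots,\omega_M)$, let $c(\omega)$ maximize $Z_\omega(a)=\frac1M\sum_l[\ip a{\omega_l}]$ over unit vectors $a$. Choose $c(*)$ arbitrarily. The left side of the claim is at most $2$, so with $B\ge16$ we may assume that all $\varrho_j\le\frac12$.

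By induction, $\iota(y^1),y^2,\dots,y^J$ then have norms in $[\frac12,\frac32]$, and $\nu$ normalizes them. Let $\mu_1,\dots,\mu_J$ be the probability distributions given by the squared coordinates of the normalized vectors. Let $p_u$ be the distribution on $\Omega$ given by the squared coordinates of $\iota(u)$. Normalizing a vector at most doubles its distance to a unit vector. The total variation distance between the squares of two unit vectors is at most their Euclidean distance. Therefore
\[
{\rm TV}(\mu_1,p_u)\le2\varrho_1,\qquad{\rm TV}(\mu_j,\mu_{j-1}^{\otimes m})\le2\varrho_j .
\]
Consider the Wasserstein distance whose cost is the fraction of differing $\Omega$-entries. It is at most the total variation distance, and it does not increase when both measures are raised to the $m$th tensor power. By the triangle inequality, $\omega\sim\mu_J$ can be coupled with $\omega'\sim p_u^{\otimes M}$ so that the expected fraction of differing entries is at most $2\varrho$, where $\varrho=\sum_j\varrho_j$. Thus
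\[
\E\sup_a|Z_\omega(a)-Z_{\omega'}(a)|\le4\Lambda\varrho .
\]
Symmetrization and the contraction principle \cite[Theorem 4.12]{lt} give
\[
\E\sup_a|Z_{\omega'}(a)-\E Z_{\omega'}(a)|\le4\sqrt{(N+1)/M}\le4\sqrt{2/T}.
\]
Let $w$ be uniform on $\Omega$. Since $[\cdot]$ is odd, $\E Z_{\omega'}(a)=\E\big(\ip uw[\ip aw]\big)$. This differs from $\ip au=\E(\ip uw\ip aw)$ by at most $1/(2\Lambda)$, by Cauchy--Schwarz, $|s-[s]|\le s^2/(4\Lambda)$ and $\E\ip aw^4\le3$.

By the definition of $c(\omega)$, we have $1-\ip{c(\omega)}u\le2\sup_a|Z_\omega(a)-\ip au|$. Its expectation is at most
\[
1/\Lambda+8\sqrt{2/T}+8\Lambda\varrho\le2/\Lambda+8\sqrt{2/T}+16\Lambda^3J\sum_j\varrho_j^2 .
\]
The claim follows for large $T$ with $B=32\Lambda^3J$.
\end{proof}

\subsubsection*{Step 2: a search problem that consumes samples}
Let $V_s=\mathcal C^s$ for $0\le s\le T$. The children of $v\in V_s$ are the nodes $(v,\omega,i)$ with $(\omega,i)\in\mathcal C$. For $s<T$, $v\in V_s$ and $\kappa\in\mathbb Z^s$, draw independent Haar orthogonal matrices $R_{v,\kappa}$ on $\R^{N+1}$. The standard basis of this space is $e_0,\dots,e_N$. A sample $\xi$ is uniform on $\{1,\dots,N\}$ and independent of the matrices.

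For real $z$, put
\[
{\rm cell}_i(z)=\big\lfloor(\lfloor T^4z\rfloor+i)/T^2\big\rfloor .
\]
Call $z$ \emph{$i$-marginal} if $\lfloor T^4z\rfloor+i$ is congruent to $0$ or $-1$ modulo $T^2$. Cells are intervals of length $\alpha^2$, and each $z$ is marginal for exactly two values of $i$. If $z$ is not $i$-marginal and $|z-z'|\le\alpha^4$, then ${\rm cell}_i(z)={\rm cell}_i(z')$.

At each node, a sample is active or inactive and has a score $S_\xi(v)$. An active sample also has a label $\kappa_\xi(v)$. At the root all samples are active, with empty label and score $0$. If $\xi$ is active at an interior node $v$, its \emph{hint} there is
\[
q_{v,\xi}=R_{v,\kappa_\xi(v)}(\alpha e_0+e_\xi).
\]
For a child $v'=(v,\omega,i)$ let $z=\ip{c(\omega)}{q_{v,\xi}}$. If $z$ is $i$-marginal, then $\xi$ is inactive at $v'$ and at all its descendants, with score $2$. Otherwise $\xi$ is active at $v'$, and
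\[
\kappa_\xi(v')=(\kappa_\xi(v),{\rm cell}_i(z)),\qquad S_\xi(v')=S_\xi(v)+\min\{2\alpha,|\alpha-z|\}.
\]
Scores lie in $[0,2]$ and do not decrease along edges. For interior $v$, put
\[
Q_{v,\xi}=\begin{pmatrix}\alpha&-q_{v,\xi}^\top\\-q_{v,\xi}&\alpha I\end{pmatrix}
\]
if $\xi$ is active at $v$, and $Q_{v,\xi}=0$ otherwise. Then $\|Q_{v,\xi}\|\le2$. Let $\bar S(v)$ and $\bar Q_v$ denote averages over $\xi$.

Define reference labels $\kappa^*$ and hidden vectors $u_v$ recursively, starting from the empty label:
\[
R^*_v=R_{v,\kappa^*(v)},\quad u_v=R^*_ve_0,\quad a(v')=\ip{c(\omega)}{u_v},\quad\kappa^*(v')=\big(\kappa^*(v),{\rm cell}_i(\alpha a(v'))\big).
\]
A sample is \emph{regular} at $v$ if it is active there and has label $\kappa^*(v)$. It is then regular at all ancestors of $v$. Let $\pi_v$ be the fraction of samples that are regular at $v$. For such a sample,
\begin{equation}\label{eq:bessel}
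z=\alpha a(v')+r_\xi(v'),\qquad r_\xi(v'):=\ip{c(\omega)}{R_v^*e_\xi},\qquad\sum_{\xi=1}^Nr_\xi(v')^2\le1 .
\end{equation}

\begin{lemma}\label{lem:avg}
The following hold for every realization of the matrices.
\begin{enumerate}
\item[(a)] $\|\bar Q_v-Q_v^\circ\|\le3\alpha^2$, where $Q_v^\circ$ is the matrix of the form $(b,y)\mapsto\alpha\pi_v\|y-bu_v\|^2$.
\item[(b)] For all interior $v$ and all $\omega$, the function $S=\bar S$ satisfies
\begin{equation}\label{eq:incr}
\frac1{T^2}\sum_iS(v,\omega,i)\le S(v)+\alpha\pi_v\big(1-\ip{c(\omega)}{u_v}\big)+7\alpha^2 .
\end{equation}
So does $S=4\bar S/(4+\bar S)$.
\item[(c)] Every root-to-leaf path $v_0,\dots,v_T$ satisfies $\bar S(v_T)\ge1-\alpha\sum_{s=1}^Ta(v_s)-3\alpha^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sample that is regular at $v$, and active but not regular at a child $v'$, has $|r_\xi(v')|>\alpha^4$. By \eqref{eq:bessel} there are at most $T^8$ such samples on each edge. So at any node, the fraction of samples that are active but not regular is at most $T^9/N=\alpha^2$. Also $\frac1N\sum_\xi|r_\xi(v')|\le N^{-1/2}\le\alpha^3$.

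For (a), regular samples have hints $\alpha u_v+R_v^*e_\xi$, and any sum of distinct vectors $R_v^*e_\xi$ has norm at most $\sqrt N$. The other active samples contribute at most $2\alpha^2$.

For a regular sample, $\min\{2\alpha,|\alpha-z|\}$ is within $|r_\xi(v')|$ of $\alpha(1-a(v'))$. In (b), the other active samples contribute at most $2\alpha^3$ through this term. Deactivation contributes at most $4\alpha^2$ after averaging over $i$. This proves \eqref{eq:incr} for $\bar S$. It passes to $4\bar S/(4+\bar S)$, because $\bar S$ does not decrease along edges and $s\mapsto4s/(4+s)$ is $1$-Lipschitz on $[0,2]$.

For (c), let $X=\alpha\sum_s(1-a(v_s))\in[0,2]$. Samples that are inactive at $v_T$ have score $2\ge X$. Regular ones have score at least $X-\sum_s|r_\xi(v_s)|$. The rest form a fraction at most $\alpha^2$. Hence $\bar S(v_T)\ge X-T\alpha^3-2\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:trace}
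Let $n\le T^3/64$. Suppose that a leaf $\hat v$ is computed from independent randomness, the samples $\xi_1,\dots,\xi_n$, and their hints, labels, activity and scores at all nodes. Then $\E\bar S(\hat v)\ge5/6$, where the expectation includes the matrices.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_T=\hat v$ be the selected path. Let $I_s$ be the set of distinct observed samples that are regular at $v_s$. These sets decrease with $s$, and $|I_0|\le n$. We first claim that
\begin{equation}\label{eq:finger}
\E\,a(v_{s+1})=\alpha\,\E\sum_{\xi\in I_s}r_\xi(v_{s+1})\qquad(0\le s<T).
\end{equation}

Fix $s$. For $v\in V_s$ and $\kappa\in\mathbb Z^s$, let $I_{v,\kappa}$ be the set of observed samples that are active at $v$ with label $\kappa$. The vector
\[
w_{v,\kappa}=e_0-\alpha\sum_{\xi\in I_{v,\kappa}}e_\xi
\]
is orthogonal to $\alpha e_0+e_\xi$ for every $\xi\in I_{v,\kappa}$. Let $O_{v,\kappa}$ be the reflection that negates $w_{v,\kappa}$ and fixes its orthogonal complement. Replace $R_{v,\kappa}$ by $R_{v,\kappa}O_{v,\kappa}$ for all pairs at depth $s$, and leave the other depths unchanged.

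The reflections depend only on the observed samples and on matrices at depths less than $s$. By Haar invariance, the replacement preserves the joint law. It preserves the hints of observed samples at depth $s$, hence their labels at depth $s+1$, and inductively all observed data. So the selected path is unchanged. The label $\kappa^*(v_s)$ and the set $I_s$ are also unchanged. But
\[
a(v_{s+1})-\alpha\sum_{\xi\in I_s}r_\xi(v_{s+1})=\ip{c(\omega)}{R^*_{v_s}w_{v_s,\kappa^*(v_s)}},\qquad v_{s+1}=(v_s,\omega,i),
\]
changes sign. This bounded variable therefore has mean zero, which is \eqref{eq:finger}.

If $\xi\in I_{s+1}$, then $\alpha a(v_{s+1})+r_\xi(v_{s+1})$ and $\alpha a(v_{s+1})$ lie in the same cell, so $|r_\xi(v_{s+1})|\le\alpha^2$. By \eqref{eq:bessel}, the samples in $I_s\setminus I_{s+1}$ contribute at most $\sqrt{|I_s|-|I_{s+1}|}$ to the sum in \eqref{eq:finger}. Summing over $s$ and applying Cauchy--Schwarz,
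\[
\E\,\alpha\sum_{s=1}^Ta(v_s)\le\alpha^2\big(Tn\alpha^2+\sqrt{Tn}\big)=\frac n{T^3}+\sqrt{\frac n{T^3}}\le\frac9{64}.
\]
Lemma \ref{lem:avg}(c) gives $\E\bar S(\hat v)\ge\frac{55}{64}-3\alpha^2\ge\frac56$.
\end{proof}

\subsubsection*{Step 3: a function whose stationary points solve the search problem}
This step is deterministic. A \emph{profile} consists of unit vectors $u_v$ and weights $\pi_v\in[0,1]$ at interior nodes, together with scores $S(v)\in[0,2]$ that vanish at the root and satisfy \eqref{eq:incr}.

The variables are a clock $t\in\R$ and \emph{registers} $y^{s,j}=(y^{s,j}_v)_{v\in V_s}$, with $y_v^{s,j}\in\mathcal Y_j$, for $0\le s<T$ and $1\le j\le J+1$. The coordinates of $y^{s,J+1}$ are indexed by $V_{s+1}$, and we also write $\psi^{s+1}$ for this register. Put $\psi^0=1$, $\bar\psi^s=\sigma_1(\psi^s)$ and
\[
W_s(\psi)=(\|\psi\|^2-1)^2+\sum_{v\in V_s}S(v)\psi_v^2 .
\]
We abbreviate $W_s=W_s(\psi^s)$, so that $W_0=0$. The squared coordinates of $\psi^s$ play the role of a distribution over nodes at depth $s$.

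Within stage $s$ we drop the index $s$ from registers. Let $p_j$ be the penalty of Lemma \ref{lem:persp} for $\Phi_j$, and define
\[
P_1=\sum_{v\in V_s}\pi_v\|y^1_v-\bar\psi_vu_v\|^2,\qquad P_j=\sum_{v\in V_s}p_j(\bar\psi_v,y_v^{j-1},y_v^j)\quad(2\le j\le J+1).
\]
The \emph{target} of $y^1$ has blocks $\bar\psi_vu_v$. For $j\ge2$, the target of $y^j$ has blocks $\bar\psi_v\Phi_j(y_v^{j-1}/\bar\psi_v)$, read as zero if $\bar\psi_v=0$. Each target has norm at most $\|\bar\psi\|\le2$. Let $\delta^j$ be $y^j$ minus its target. By Lemma \ref{lem:persp}, and directly for $j=1$,
\begin{equation}\label{eq:P}
P_j\le2\|\delta^j\|^2,\quad\ip{\nabla_{y^j}P_j}{\delta^j}\ge\tfrac12P_j\quad(j\ge1),\qquad P_j\ge\tfrac12\|\delta^j\|^2\quad(j\ge2).
\end{equation}

Divide $[0,27T+1]$ into unit intervals, called phases. Each stage $s=0,\dots,T-1$ occupies $J+2=27$ consecutive phases, and one final phase follows. Fix a smooth $\vartheta:[0,1]\to[0,\pi/2]$ with $0\le\vartheta'\le2$ that equals $0$ near $0$ and $\pi/2$ near $1$. In each phase let $\tau=\sin^2\vartheta$, evaluated at the time elapsed in that phase. Then $0\le\dot\tau\le\min\{2,4\sqrt\tau\}$. Put $\theta=\beta\alpha(27T+1)\le1/100$, and define
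\[
E(t,y)=\begin{cases}
W_s+B\alpha\big(\sum_{i<j}P_i+\tau P_j\big),&\text{phase }j\le J,\\[2pt]
W_s+B\alpha\sum_{i\le J}P_i+4\big(\sqrt{P_{J+1}}-6(1-\tau)\big)_+^2,&\text{phase }J+1,\\[2pt]
(1-\tau)\big(W_s+B\alpha\sum_{i\le J}P_i+4P_{J+1}\big)+\tau W_{s+1},&\text{phase }J+2,\\[2pt]
(1-\tau)W_T+\tau\theta,&\text{final phase.}
\end{cases}
\]
We evaluate $E$ at $\sigma(y)$, which denotes $\sigma_3$ applied to each register. Saturated registers have norm at most $4$, so $\sqrt{P_{J+1}}\le4+2=6$. Consecutive formulas therefore agree near their common endpoint.

Each phase involves at most $J+2$ registers. The functions $\alpha P_j$ for $j\le J$, and $P_{J+1}$, are $C$-smooth in $(\bar\psi,y^1,\dots,y^{J+1})$, because different nodes use disjoint variables. They vanish with their gradients at the origin. Together with Lemma \ref{lem:dead}, this shows that $E(t,\sigma(y))$ is bounded by $C$, is $C_1$-Lipschitz and is $C$-smooth. These constants are absolute and do not depend on the profile.

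Let $\mathcal B$ be the set on which every register has norm at most $2$. Let $\Gamma$ be the Moreau envelope of ${\rm dist}(\cdot,\mathcal B)$. It is nonnegative, $1$-Lipschitz and $1$-smooth, with
\[
\nabla\Gamma(y)=\frac{y-{\rm proj}_{\mathcal B}\,y}{\max\{1,{\rm dist}(y,\mathcal B)\}}.
\]
For $z=(t,y)$ with $0\le t\le27T+1$, set
\[
U(z)=E(t,\sigma(y))-\beta\alpha t+(C_1+1)\Gamma(y).
\]
By the choice of $\theta$, the values and gradients agree at the two ends of the interval. We extend $U$ \emph{periodically} in $t$.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(a)] Let $H^\circ={\rm diag}(S(v))_{v\ne{\rm root}}\oplus\bigoplus_{v\ {\rm interior}}Q_v^\circ$. Then $U=G+\ip\Theta{H^\circ\Theta}$, where the function $G$ and the map $\Theta$ do not depend on the profile. The function $G$ is $C$-Lipschitz and $C$-smooth, with $G\ge-C$ and $G(0)=0$. The map $\Theta$ and its first two derivatives are bounded by $C$.
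\item[(b)] There is an absolute $c_0>0$ such that $\|\nabla U(z)\|\le c_0\alpha$ implies $W_T(\psi^T)<1/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The profile enters $E$ only through the terms $w_s(t)\sum_vS(v)(\psi_v^s)^2$ for $s\ge1$, and $\tilde w_s(t)B\alpha P_1$ for $s<T$. In each phase, each weight $w_s,\tilde w_s$ is one of $0,1,\tau,1-\tau$. Hence its square root is smooth with bounded derivatives. At most three weights are nonzero in any phase. Let $\Theta$ have the blocks $\sqrt{w_s}\,\psi^s$ and $\sqrt{B\tilde w_s}\,(\bar\psi^s_v,y_v^{s,1})_{v\in V_s}$, evaluated at $\sigma(y)$. Let $G$ be the function $U$ for the profile $S=0$, $\pi=0$. The stated bounds follow from those above.

(b) Let $\varepsilon=\|\nabla U(z)\|\le c_0\alpha$, where $c_0<\beta/2$. If ${\rm dist}(y,\mathcal B)\ge1$, then $\|\nabla_yU\|\ge1$. So every register has norm less than $3$, and $\sigma$ is the identity near $y$. In particular $\|\delta^j\|\le5$ and $P_j\le50$.

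The gradient of $\Gamma$ in a register is a nonnegative multiple of that register, and is zero unless the register has norm greater than $2$. Targets have norm at most $2$, so $\ip{\nabla_{y^j}\Gamma}{\delta^j}\ge0$. We conclude that
\begin{equation}\label{eq:vi}
\ip{\nabla_{y^j}E}{\delta^j}\le\varepsilon\|\delta^j\|,\qquad\partial_tE\ge\beta\alpha-\varepsilon>\beta\alpha/2 .
\end{equation}
We show that the two inequalities are incompatible outside the final phase, provided $c_0$ is small and $T$ is large.

\emph{Phase $j\le J$.} Only the term $B\alpha\tau P_j$ depends on $y^j$. By \eqref{eq:P} and \eqref{eq:vi}, $\tau P_j\le10c_0$. Hence
\[
\partial_tE=B\alpha\dot\tau P_j\le4B\alpha\sqrt{\tau P_j}\sqrt{P_j}\le C\alpha\sqrt{c_0}.
\]

\emph{Phase $J+1$.} Let $X=(\sqrt{P_{J+1}}-6(1-\tau))_+$. If $X>0$, then \eqref{eq:P} and \eqref{eq:vi} give $2X\sqrt{P_{J+1}}\le\varepsilon\sqrt{2P_{J+1}}$. So $X\le\varepsilon$ in all cases, and $\partial_tE=48\dot\tau X\le96c_0\alpha$.

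\emph{Phase $J+2$.} Write $\psi'=\psi^{s+1}$, let $\psi^*$ be its target, and put $\delta=\psi'-\psi^*$. Since $\|\Phi_{J+1}\|\equiv1$, we have $\|\psi^*\|=\|\bar\psi\|$. At each node with $\bar\psi_v\ne0$, apply \eqref{eq:incr} and then Lemma \ref{lem:amp} to the vectors $y_v^j/\bar\psi_v$. This gives
\begin{align*}
W_{s+1}(\psi^*)&\le W_s(\bar\psi)+\|\bar\psi\|^2\Big(\frac{\alpha\beta}{32}+7\alpha^2\Big)+\frac{B\alpha}2\sum_v\pi_v\sum_{j\le J}\|\delta_v^j\|^2\\
&\le W_s(\psi^s)+\frac{\alpha\beta}8+28\alpha^2+B\alpha\sum_{j\le J}P_j .
\end{align*}
The second line uses \eqref{eq:P} and the fact that $W_s$ is radially nondecreasing outside the unit ball.

Put $Y=\ip{\nabla W_{s+1}(\psi')}\delta$. Since $\nabla^2W_{s+1}\succeq-4I$,
\[
W_{s+1}(\psi')\le W_{s+1}(\psi^*)+Y+2\|\delta\|^2\le W_{s+1}(\psi^*)+Y+4P_{J+1}.
\]
Combining the last two displays gives $\partial_tE\le\dot\tau\,(Y+\alpha\beta/8+28\alpha^2)$.

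It remains to bound $Y$. By \eqref{eq:P} and \eqref{eq:vi},
\[
(1-\tau)\|\delta\|^2+\tau Y\le\varepsilon\|\delta\| .
\]
Suppose that $Y>0$. If $\tau\ge\frac12$, then $Y\le10\varepsilon$. If $\tau<\frac12$, then $\|\delta\|\le2\varepsilon$, and $Y\le216\varepsilon$ because $\|\nabla W_{s+1}\|\le108$ on the ball of radius $3$. Therefore
\[
\partial_tE\le(432c_0+\beta/4+56\alpha)\,\alpha .
\]

In all three cases $\partial_tE\le\beta\alpha/2$, contrary to \eqref{eq:vi}. So $t$ lies in the final phase. There $0<\partial_tE=\dot\tau(\theta-W_T)$, and hence $W_T<\theta\le1/100$.
\end{proof}

\subsubsection*{Step 4: the losses and the denoiser}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $T=\max\{T_0,\lceil4n^{1/3}\rceil\}\le Cn^{1/3}$. Put
\[
H_\xi={\rm diag}(S_\xi(v))_{v\ne{\rm root}}\oplus\bigoplus_{v\ {\rm interior}}Q_{v,\xi},\qquad H=\E_\xi H_\xi .
\]
These matrices are symmetric with norm at most $2$. We first construct instances with absolute constants, and rescale at the end.

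\emph{Least squares.} The variable is $x=(z,w)$, where $w$ lies in the target space of $\Theta$. Let $R$ be an absolute constant with $R\ge2\sup\|\Theta\|+1$, and define
\begin{align*}
f(x,\xi)&=\ip w{(H_\xi+2I)w},\\
h(x)&=G(z)+2\|w\|^2-8\ip{\sigma_R(w)}{\Theta(z)}+4\|\Theta(z)\|^2+C_2 .
\end{align*}
The loss equals $\frac12\|A_\xi x\|^2$ with $A_\xi x=(2H_\xi+4I)^{1/2}w$, so $\|A_\xi\|^2\le8$. The function $h$ is $C$-smooth and does not depend on the matrices $R_{v,\kappa}$. For a suitable absolute $C_2$ it is nonnegative, and $h(0)\le C$. Let $\Psi=F+h$.

If $\|w\|\ge R$, then $\|\nabla_w\Psi\|\ge4\|w\|-8\|\Theta\|\ge4$. If $\|w\|<R$, completing the square gives
\[
\Psi=G+\ip\Theta{\tilde H\Theta}+\ip{w-w^*(z)}{(H+4I)(w-w^*(z))}+C_2,
\]
where $w^*=4(H+4I)^{-1}\Theta$ and $\tilde H=4H(H+4I)^{-1}$.

Take the profile $(u_v,\pi_v,S)$ of Step 2 with $S=4\bar S/(4+\bar S)$, which is admissible by Lemma \ref{lem:avg}(b). The score blocks of $\tilde H$ and $H^\circ$ coincide. On the other blocks, Lemma \ref{lem:avg}(a) gives $\|\bar Q_v\|\le C\alpha$, and
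\[
\|4\bar Q_v(\bar Q_v+4I)^{-1}-\bar Q_v\|\le\tfrac12\|\bar Q_v\|^2 .
\]
Hence $\|\tilde H-H^\circ\|\le C\alpha^2$. The $z$-gradient of the completed square is $-(w^*)'(z)^\top\nabla_w\Psi$, and $\|(w^*)'\|\le C$. Thus, whenever $\|\nabla\Psi(x)\|<4$,
\begin{equation}\label{eq:transfer}
\|\nabla U(z)\|\le C\|\nabla\Psi(x)\|+C\alpha^2 .
\end{equation}

\emph{Lipschitz losses.} For part (b), take $x=z$, $h=0$ and
\[
f(z,\xi)=G(z)+\ip{\Theta(z)}{H_\xi\Theta(z)}+C_2 .
\]
For $C_2$ large, these losses are nonnegative, $C$-Lipschitz and $C$-smooth, and $F(0)\le C$. Take the profile with $S=\bar S$. Then $\|H-H^\circ\|\le3\alpha^2$, and \eqref{eq:transfer} holds again.

\emph{Reduction to the search problem.} In both cases $S\ge\frac23\bar S$. By \eqref{eq:transfer} and Lemma \ref{lem:clock}(b), there is an absolute $c_1>0$ such that $\|\nabla\Psi(x)\|\le c_1\alpha$ implies $W_T(\psi^T)<1/100$. In that event $\|\psi^T\|^2>0.9$ and
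\[
\sum_{v\in V_T}\frac{(\psi_v^T)^2}{\|\psi^T\|^2}\,\bar S(v)<0.02 .
\]
Given the output $\hat x$ of an estimator, draw a leaf $\hat v$ with probabilities proportional to $(\psi^T_v)^2$, or arbitrarily if $\psi^T=0$. Each observed loss is determined by the hints, activity and scores of its sample. So Lemma \ref{lem:trace} applies, and
\[
\tfrac56\le\E\bar S(\hat v)\le0.02+2\Pr\big(\|\nabla\Psi(\hat x)\|>c_1\alpha\big).
\]
The probability is at least $0.4$ on average over the matrices. Hence it is at least $1/3$ for some realization.

\emph{Scaling and dimension.} Let $C_*$ be an absolute bound on $\Psi(0)$, on the smoothness constants of $f$ and $h$, and in case (b) on the Lipschitz constant of $f$. Multiply $f$ and $h$ by $\Delta/C_*$, and substitute $\sqrt{L/(3\Delta)}\,x$ for $x$. Both functions become $(L/3)$-smooth, the initial value is at most $\Delta$, and the losses in (b) are $\sqrt{L\Delta}$-Lipschitz. Squared gradients are multiplied by $L\Delta/(3C_*^2)$, which gives \eqref{eq:lower}.

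For $\rho\ge L$, the prior $\phi=h/\rho$ is nonnegative and $\frac13$-smooth. By the converse stated after \eqref{eq:phi}, it belongs to a gradient step denoiser with $L_g\le\frac12$. Finally, $\log|\mathcal C|\le C(N+1)M\le CT^{23}$, so $\log d\le CT^{24}\le Cn^8$.
\end{proof}

\subsection{Proof of Section \ref{sec:dim}}
\begin{proof}[Proof of Theorem \ref{thm:dim}]
After translating and rescaling, assume $x_0=0$ and $L=\Delta=1$. Split the samples into $K=\lceil\log_2n\rceil$ batches of size $n'=\lfloor n/K\rfloor$. Let $\hat F_j$ be the average loss of batch $j$ and $\hat H_j$ its Hessian. Put $H=\E A_\xi^\top A_\xi$, $\|\delta\|_H^2=\ip\delta{H\delta}$ and $\varepsilon^2=C_3\log(dn)/n'$, with $C_3$ large. The estimator computes
\[
x_j\in\operatorname*{argmin}_{\|x\|\le1/\varepsilon}\ \hat F_j(x)+h(x)+36\varepsilon\sum_{i=0}^{j-1}\|x-x_i\|\qquad(j=1,\dots,K)
\]
and returns $x_K$.

\emph{Concentration.} We use the matrix Bernstein inequality \cite{tropp} in the following form. Let $Z_1,\dots,Z_{n'}$ be i.i.d.\ centered symmetric $d\times d$ matrices with $\|Z_i\|\le b$ and $\|\E Z_i^2\|\le b$. Then their average has norm at most $\sqrt{2b\Lambda/n'}+2b\Lambda/(3n')$ with probability at least $1-2de^{-\Lambda}$.

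Apply it with $b=1/\mu$ to the centered versions of $(H+\mu I)^{-1/2}A_\xi^\top A_\xi(H+\mu I)^{-1/2}$. Take $\Lambda=C\log(dn)\le n'$. With probability at least $19/20$, the bound holds for all batches and all $\mu\in\{1,2^{-1},\dots,2^{-K}\}$. For a unit vector $\delta$, choose such a $\mu$ between one half of $\|\delta\|_H^2+\Lambda/n'$ and that number. Then $|\ip\delta{(\hat H_j-H)\delta}|\le C\sqrt{\mu\Lambda/n'}$. By homogeneity,
\begin{equation}\label{eq:rel}
|\ip\delta{(\hat H_j-H)\delta}|\le\varepsilon\|\delta\|\|\delta\|_H+\varepsilon^2\|\delta\|^2\qquad\text{for all }\delta\text{ and }j .
\end{equation}

Let $\zeta_j=\nabla\hat F_j(x_{j-1})-\nabla F(x_{j-1})$. The point $x_{j-1}$ is independent of batch $j$. If $F(x_{j-1})\le2$, then by \eqref{eq:self} the conditional second moment of $\zeta_j$ is at most $4/n'$. By Chebyshev's inequality, with probability at least $19/20$ we have $\|\zeta_j\|\le\varepsilon$ for every $j$ with $F(x_{j-1})\le2$. We work on the intersection of the two events.

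Define $e_j(x)=(\hat F_j-F)(x)-(\hat F_j-F)(x_{j-1})$. Suppose that $F(x_{j-1})\le2$ and $\|x\|\le1/\varepsilon$, and put $\delta=x-x_{j-1}$. Then $\|\delta\|\le2/\varepsilon$. By \eqref{eq:rel} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:err}
|e_j(x)|\le\varepsilon\|\delta\|\big(2+\tfrac12\|\delta\|_H\big),\qquad\|\delta\|_H\le\sqrt{2F(x)}+2 .
\end{equation}

\emph{Contraction.} Let $r_j=\|x_j-x_{j-1}\|$ and $\Psi_j=\Psi+36\varepsilon\sum_{i<j}\|\cdot-x_i\|$. We prove by induction that
\begin{equation}\label{eq:ind}
r_j\le\frac{2^{1-j}}{30\varepsilon},\qquad\Psi_j(x_j)\le1+6\varepsilon\sum_{i=1}^jr_i\le2 .
\end{equation}
The second statement holds for $j=0$. Assume \eqref{eq:ind} for all earlier indices. Compare $x_j$ with $x_{j-1}$ in round $j$. Since $\Psi_j(x_{j-1})=\Psi_{j-1}(x_{j-1})$,
\[
F(x_j)\le\Psi_j(x_j)\le\Psi_{j-1}(x_{j-1})+|e_j(x_j)| .
\]
For $s=\|x_j-x_{j-1}\|_H$, \eqref{eq:err} gives $F(x_j)\le6+s$ and then $s\le\sqrt{12+2s}+2$. So $s\le8$ and $|e_j(x_j)|\le6\varepsilon r_j$. Therefore
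\begin{equation}\label{eq:dec}
\Psi_j(x_j)\le\Psi_{j-1}(x_{j-1})+6\varepsilon r_j,\qquad\Psi_{j-1}(x_j)\le\Psi_{j-1}(x_{j-1})-30\varepsilon r_j .
\end{equation}
For $j=1$ this gives $r_1\le1/(30\varepsilon)$, because $\Psi\ge0$.

For $j\ge2$ it gives $F(x_j)\le2$. Now compare $x_{j-1}$ with $x_j$ in round $j-1$. By \eqref{eq:err},
\[
\Psi_{j-1}(x_{j-1})-\Psi_{j-1}(x_j)\le|e_{j-1}(x_{j-1})|+|e_{j-1}(x_j)|\le6\varepsilon(2r_{j-1}+r_j).
\]
With \eqref{eq:dec} we get $r_j\le r_{j-1}/2$. The first inequality in \eqref{eq:dec} then completes the proof of \eqref{eq:ind}.

\emph{The output.} We have $\|x_K\|\le\sum_jr_j<1/\varepsilon$, so the ball constraint is inactive. Optimality gives $\|\nabla\hat F_K(x_K)+\nabla h(x_K)\|\le36K\varepsilon$. Since $\|\hat H_K-H\|\le1$ and $r_K\le1/(n\varepsilon)\le\varepsilon$,
\[
\|\nabla\hat F_K(x_K)-\nabla F(x_K)\|\le\|\zeta_K\|+r_K\le2\varepsilon .
\]
Hence $\|\nabla\Psi(x_K)\|^2\le(36K+2)^2\varepsilon^2\le C\log^3n\log(dn)/n$.
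\end{proof}

\section{Conclusion}
For nonnegative $L$-smooth losses, a gradient step denoiser with $L_g\le\frac12$ and a weight $L\le\rho\le Ln^{1/3}$, the dimension-free minimax squared gradient is $\Theta(L\Delta n^{-2/3})$. Least squares already attains this worst case. One pass of stochastic momentum ADMM with a fixed penalty is optimal among all estimators.

Three questions remain open. We locate the transition from the rate $1/n$ to the rate $n^{-2/3}$ only between $\log d\approx n^{1/3}$ and $\log d\approx n^8$. We do not know whether the rate of Theorem \ref{thm:dim} can be reached with polynomially many denoiser calls. Finally, our hard denoiser is constructed for the proof and depends on $n$, so the lower bound does not say what is possible for a particular trained network.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z.~Allen-Zhu, \emph{How to make the gradients small stochastically: Even faster convex and nonconvex SGD}, NeurIPS, 2018.
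\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023).
\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah, \emph{Faster rates of convergence to stationary points in differentially private optimization}, ICML, 2023; arXiv:2206.00846.
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, \emph{Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing}, ICML, 2024.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{chen} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, \emph{Matching complexity for second-order stationary point with sample reuse}, arXiv:2610.16832, 2026.
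\bibitem{cohen} R.~Cohen, Y.~Blau, D.~Freedman, and E.~Rivlin, \emph{It has potential: Gradient-driven denoisers for convergent solutions to inverse problems}, NeurIPS, 2021.
\bibitem{storm} A.~Cutkosky and F.~Orabona, \emph{Momentum-based variance reduction in non-convex SGD}, NeurIPS, 2019.
\bibitem{deng} K.~Deng, S.~Zhang, B.~Wang, J.~Jin, J.~Zhou, and H.~Wang, \emph{Stochastic momentum ADMM for nonconvex and nonsmooth optimization with application to PnP algorithm}, arXiv:2504.08223, 2025.
\bibitem{dwork} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan, \emph{Robust traceability from trace amounts}, FOCS, 2015.
\bibitem{ekeland} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl., 47 (1974).
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, \emph{SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator}, NeurIPS, 2018.
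\bibitem{foster19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth, \emph{The complexity of making the gradient small in stochastic convex optimization}, COLT, 2019; arXiv:1902.04686.
\bibitem{foster18} D.~J. Foster, A.~Sekhari, and K.~Sridharan, \emph{Uniform convergence of gradients for non-convex learning and optimization}, NeurIPS, 2018; arXiv:1810.11059.
\bibitem{hardt} M.~Hardt and J.~Ullman, \emph{Preventing false discovery in interactive data analysis is hard}, FOCS, 2014.
\bibitem{huang} F.~Huang, S.~Chen, and H.~Huang, \emph{Faster stochastic alternating direction method of multipliers for nonconvex optimization}, ICML, 2019.
\bibitem{hurault} S.~Hurault, A.~Leclaire, and N.~Papadakis, \emph{Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization}, ICML, 2022.
\bibitem{kitaev} A.~Yu. Kitaev, A.~H. Shen, and M.~N. Vyalyi, \emph{Classical and Quantum Computation}, AMS, 2002.
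\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia, \emph{Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness}, arXiv:2609.00045, 2026.
\bibitem{steinke} T.~Steinke and J.~Ullman, \emph{Interactive fingerprinting codes and the hardness of preventing false discovery}, COLT, 2015.
\bibitem{sun} Y.~Sun, Z.~Wu, X.~Xu, B.~Wohlberg, and U.~S. Kamilov, \emph{Scalable plug-and-play ADMM with convergence guarantees}, IEEE Trans. Comput. Imaging, 7 (2021).
\bibitem{tang} J.~Tang and M.~Davies, \emph{A fast stochastic plug-and-play ADMM for imaging inverse problems}, arXiv:2006.11630, 2020.
\bibitem{tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\end{thebibliography}
\end{document}
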